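# Two-State Restless Bandits for Opportunistic Access: Exact Discounted Optimality Is Undecidable When Absorbing States Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the sensing of independent two-state Markov (Gilbert–Elliott) channels under the infinite-horizon discounted reward. Liu and Zhao showed that this restless bandit is indexable and gave Whittle's index in closed form. We prove that the problem has no exact algorithmic solution when channels are allowed to have an absorbing good state. For every discount factor in $(0,1)$, we construct a fixed finite system with rational parameters and perfect sensing for which no algorithm computes an optimal action from every rational belief vector. For a second fixed system, with only nonnegatively correlated channels, it is undecidable whether Whittle's index policy is exactly optimal from a given rational belief vector. The proofs store the counters of a counter machine in the intervals between visits to the channels. The case in which all transition probabilities are positive is not settled here.

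**Index Terms**—Opportunistic access, restless multi-armed bandit, Whittle's index policy, undecidability, counter machine.

## I. INTRODUCTION

A user has access to $N$ independent channels, each moving between a good and a bad state as a Markov chain. In each slot the user senses one channel, learns its state, and earns its bandwidth if it is good. The user cannot influence the channels, so a decision affects the future only through what it reveals. We ask whether the optimal sensing policy can be found, and whether one can tell when an index policy is optimal.

### A. Optimal Policies for Restless Bandits

Liu and Zhao [1], [2] cast this problem as a restless bandit in the sense of Whittle [3]. They proved indexability and computed the index in closed form, as did Le Ny, Dahleh and Feron [4] independently. For identical channels the index policy is the myopic policy, which is optimal for two channels [5] and for any number of positively correlated channels [6].

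For non-identical channels, near-optimal performance was observed numerically in [1], [2]. Guha, Munagala and Shi [7] gave a $(2+\epsilon)$-approximation for positively correlated channels under the average reward, and showed that index policies can be suboptimal. These works leave open how to obtain an exactly optimal policy.

The classical hardness results do not cover the model. The PSPACE-hardness theorem of Papadimitriou and Tsitsiklis [8] uses multi-state arms whose transitions depend on the action. The undecidability theorems of Madani, Hanks and Condon [9] for partially observable Markov decision processes use probabilistic automata, in which the action selects a transition matrix. Here each chain has two states, the chains do not interact, and the action changes no transition. We know of no published undecidability result for this model; see [10] for a survey.

### B. Contribution

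**Undecidability of index optimality.** For one fixed system of nonnegatively correlated channels, deciding whether Whittle's index policy is optimal from a given belief vector is at least as hard as the halting problem. Hence no algorithmically checkable condition is both necessary and sufficient for its optimality.

**Uncomputability of the optimal policy.** For another fixed system, no optimal policy is a computable function of the belief vector, although every single-armed subproblem has a closed-form solution.

**Scope.** Both results hold for every discount factor in $(0,1)$ and concern exact optimality. Finite-horizon dynamic programming still gives $\epsilon$-optimal policies. The systems are very large, and most of their channels remain good forever once they become good. Such channels belong to the model of [1], and our proofs need them.

**Method.** Two channels that were last seen bad, and that recover at different speeds, act as clocks with different rates. The order in which they are sensed tests a linear relation between past sensing times. We arrange a chain of such tests that can be passed only by following a given computation.

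We use counter machines and their prime-power encoding from Minsky [11]; see also Conway [12]. Clocks with different rates are a known source of undecidability in hybrid automata [13], [14], where the model supplies a finite control. Here that control has to be built from the competition for one sensing slot. Our timers resemble the arms of blocking bandits [15].

## II. PROBLEM FORMULATION

### A. Beliefs and Value Function

Channel $i$ has bandwidth $B_i>0$ and transition probabilities $p^{(i)}_{jk}$ on the states $0$ (bad) and $1$ (good). Its *correlation* is $\lambda_i=p^{(i)}_{11}-p^{(i)}_{01}$. We write $\omega_o$ for the stationary probability of the good state, and omit the channel index when it is clear.

The belief $\omega_i$ is the conditional probability that channel $i$ is good. After sensing, it becomes $p^{(i)}_{11}$ or $p^{(i)}_{01}$ according to the observation. Otherwise it becomes
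$$\mathcal T_i(\omega_i)=p^{(i)}_{01}+\lambda_i\omega_i .$$

Fix $\beta\in(0,1)$. Unless stated otherwise, $M=1$ channel is sensed per slot. The maximal expected discounted reward from $\Omega=(\omega_1,\dots,\omega_N)$ satisfies
$$V(\Omega)=\max_i Q(\Omega,i),\qquad Q(\Omega,i)=B_i\omega_i+\beta\,\mathbb E[V(\Omega')\mid\Omega,i],$$
where $\Omega'$ is the next belief vector. An action is *optimal* if it attains the maximum. A policy is optimal from $\Omega$ exactly when it almost surely takes only optimal actions.

### B. Whittle's Index Policy

Take one channel alone, and pay a subsidy $m$ whenever it is not sensed. Whittle's index $W(\omega)$ is the subsidy at which both actions are optimal at belief $\omega$. It exists by [1, Theorem 2]. Whittle's index policy senses a channel of largest index. We use one case of [1, Theorem 3]: if $\lambda>0$ and $\omega_o\le\omega<p_{11}$, then
$$W(\omega)=\frac{\omega B}{1-\beta p_{11}+\beta\omega}.\tag{1}$$

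## III. UNDECIDABILITY AND THE OPTIMAL POLICY

A *rational system* is a finite set of channels with rational bandwidths and transition probabilities. The value $p_{11}=1$ is permitted.

**Theorem 1:** For every $\beta\in(0,1)$ there are a rational system with all $\lambda_i\ge0$ and a computable sequence of rational belief vectors $\Omega_1,\Omega_2,\dots$, differing in only one coordinate, with the following property. Whittle's index policy is optimal from $\Omega_n$ if and only if the $n$th Turing machine does not halt on the empty input.

**Theorem 2:** For every $\beta\in(0,1)$ there is a rational system for which no algorithm maps every rational belief vector to an optimal action. All but one of its channels have $\lambda_i\ge0$.

**Corollary 1:** For every $\beta\in(0,1)$ there is a rational system with all $\lambda_i\ge0$ in which it is undecidable whether a given action is optimal at a given rational belief vector.

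**Corollary 2:** These three statements also hold for every fixed number $M\ge1$ of channels sensed per slot.

Section IV builds a combinatorial scheduling system that simulates a counter machine. Section V realizes it by channels and proves the statements above.

## IV. SIMULATION OF A COUNTER MACHINE

### A. Priority Systems

A *priority system* has an ordered list of *timers*, a set of *clocks*, and a positive integer threshold $z$. Timers and clocks are called *devices*, and there are finitely many of them. One timer is called the *ticker*.

The *age* of a device is the number of slots since it was last sensed. Initially each device is regarded as last seen bad in a prescribed negative slot. These slots are distinct for distinct clocks.

- A timer has an integer *dead time* $L\ge2$. It is *ready* if its age is at least $L$ or it was last seen good.
- A clock has a positive integer *rate*. Its *reading* is its rate times its age, or $\infty$ if it was last seen good.

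A *run* obeys the following rules in slots $t=1,2,\dots$

1. If some timer is ready, the first ready timer is sensed. Otherwise the slot is *free*.
2. In a free slot in which some reading exceeds $z$, a clock of largest reading is sensed. Ties may be broken arbitrarily.
3. Any other free slot is *exceptional*, and no device is sensed in it.

Observations are arbitrary, with one restriction: a device other than the ticker, once seen good, is always seen good.

**Proposition 1:** Let $A_0,A_1$ be disjoint recursively enumerable sets of positive integers. There is a priority system in which the initial age of one clock is a computable function of an input $n$, all other data are fixed, and the following hold.

(a) The largest reading in a free slot is never $z$. Every run has at most one exceptional slot.

(b) If $n\notin A_0\cup A_1$, no run has an exceptional slot.

(c) If $n\in A_h$, some run has an exceptional slot. In every such run, that slot is congruent to $h$ modulo $2$, and no tie arises in rule 2 before it.

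The rest of this section proves the proposition. Once a timer other than the ticker is seen good, no later slot is free. Once a clock is seen good, the largest reading is $\infty$ forever. In either case no later slot is exceptional or violates (a). We may therefore restrict attention to the part of a run in which all devices except the ticker are seen bad.

### B. Producing Bursts of Free Slots

The timers let the ticker's observations choose among prescribed patterns of free slots. A pattern appears either completely or not at all.

**Lemma 1:** Let $H_1,\dots,H_G$ be nonempty subsets of $\{1,\dots,\kappa-1\}$. For each residue modulo $6$, declare some of the indices $\sigma\in\{1,\dots,G\}$ allowed. There are an odd integer $c>10G+5$ and a list of timers, with initial ages, having the following property.

Put $P=2\kappa c$, and call $[\tau P,(\tau+1)P)$ *frame* $\tau$. The set of free slots in frame $\tau\ge0$ is either empty or equal to
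$$\{\tau P+kc+10\sigma+5:\ k\in H_\sigma\}\tag{2}$$
for an index $\sigma$ allowed at $\tau \bmod 6$. Every sequence of such choices with frame $0$ empty is produced by suitable observations of the ticker.

*Proof:* Put $K=\kappa(5G+1)$ and $c=10G+4K+15$. Divide the first half of a frame into rows $0,\dots,\kappa-1$ of length $c$. Counting from the start of the frame, declare the following slots *open*.

- In row $0$: the slots $0,10,\dots,10G$, and the *block* of $4K$ consecutive slots $10G+10,\dots,c-6$.
- In row $k\ge1$: the slots $kc+10\sigma$ for $1\le\sigma\le G$, and the slot $kc+c-5$.
- For each allowed $\sigma$ and each $k\in H_\sigma$: the whole *cell* $kc+10\sigma+\{0,1,2,4,5\}$.

The open set has period $6P$. For each non-open slot $t\in[1,6P)$, put at the head of the list a timer with dead time $6P$, last sensed at $t-6P$. These timers take exactly the non-open slots.

The remaining timers are initially ready. In order, they are the ticker, with dead time $P/2$; three timers $E_c,E_2,E_4$, with dead times $c,2,4$; and $K$ *sinks*, with dead time $P/2$. All are ready at the start of every frame. A sink takes at most one slot per frame.

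The ticker takes open slots until it is seen bad, and takes no more in that frame. If no open slot remains, the frame has no free slot. Otherwise $E_c$ takes the next open slot $t$.

The timers $E_2$ and $E_4$ are ready at the start of every cell. According to whether $E_c$ is absent from the cell or takes its first slot, the cell is divided as follows.

| Slot in the cell | 0 | 1 | 2 | 4 | 5 |
|---|---|---|---|---|---|
| $E_c$ absent | $E_2$ | $E_4$ | $E_2$ | $E_2$ | $E_4$ |
| $E_c$ first | $E_c$ | $E_2$ | $E_4$ | $E_2$ | left over |

*Case 1: $t=10\sigma$ with $1\le\sigma\le G$.* Then $E_c$ takes $kc+10\sigma$ in every row. The other isolated open slots go to $E_2$. In the block, $E_2$ takes half of the slots and $E_4$ a quarter, and the remaining $K$ slots use up all the sinks. By the table, the free slots are (2) if $\sigma$ is allowed, and there are none otherwise.

*Case 2: $t$ lies in the block.* The rest of the block passes at most $K$ slots to the sinks. In each later row $E_c$ takes $kc+c-5$, so it is absent from every cell. No slot is free.

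*Case 3: $t$ lies in a row $k\ge1$.* At most $K$ open slots remain and no sink has been used. No slot is free.

To select $\sigma$, let the ticker first be seen bad at slot $10(\sigma-1)$. To leave a frame empty, let it be seen good throughout. ∎

The free slots of a nonempty frame form a *burst*, and we number them as *positions* $1,2,\dots$ The *offset* of slot $t$ in frame $\tau$ is $t/P-\tau$.

### C. Computations as Sequences of Gaps

Minsky [11] proved that for every partial recursive $f$ there is a deterministic two-counter machine that, started from $(2^n,0)$, halts exactly when $f(n)$ is defined, and then holds $(2^{f(n)},0)$. Its instructions increment a counter, or test a counter for zero and decrement it if it is positive.

Apply this with $f=h$ on $A_h$ and $f$ undefined elsewhere. By appending instructions, we obtain a machine that reaches a state $\mathrm{halt}_h$ exactly when $n\in A_h$. Let the two halting states idle forever. Let the initial state $q_{\rm in}$ perform one idle step.

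Encode counter values $(c_1,c_2)$ by $X=2^{c_1}3^{c_2}$. A step has the form
$$(q,X)\mapsto\big(\mathrm{next}(q,y),\ \mu(q,y)X\big),\qquad y=X\bmod 6,$$
where $\mu(q,y)\in\{1,2,3,\frac12,\frac13\}$. The initial code is $X_n=2^{2^n}\equiv4\pmod 6$.

Define a finite directed graph with vertices $(q,y,r,l)$, where $y,r\in\mathbb Z_6$ and $l\in\mathbb Z_4$. For every $y'\in\mathbb Z_6$ there is an edge from $(q,y,r,l)$ to $(q',y',r+y',l+1)$, with a *ratio* $\alpha$, as follows.

- If $l$ is even, then $q'=q$ and $\alpha=7$. This is an *up* edge.
- If $l$ is odd, then $q'=\mathrm{next}(q,y)$ and $\alpha=\mu(q,y)/7$. This is a *down* edge.

The graph has no cycle of length one or two. Every ratio is a multiple of $1/42$ in $[1/21,7]$. Put
$$w_{-1}=(q_{\rm in},4,1,0),\quad w_0=(q_{\rm in},4,5,1),\quad \tau_{-1}=-1-7X_n,\quad \tau_0=-1 .$$
A *computation* extends these to a path $w_{-1},w_0,\dots,w_k$ and integers $\tau_{-1},\tau_0,\dots,\tau_k$ such that, with $d_i=\tau_i-\tau_{i-1}$,
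$$\tau_i\equiv r(w_i)\pmod 6,\qquad d_{i+1}=\alpha(w_i,w_{i+1})\,d_i .\tag{3}$$

The congruences force $y(w_i)\equiv d_i\pmod 6$. Since $7\equiv1\pmod 6$, induction shows that there is exactly one computation of each length. In it, $(q(w_{2i}),d_{2i}/7)$ is the machine's configuration after $i$ steps. The vertex $w_1$ does not depend on $n$.

### D. Clocks and Patterns

Number the edges $1,\dots,J$ in order of nondecreasing ratio $\alpha_j$, so that the down edges come first. Put
$$R_j=1+1/\alpha_j\in\{22,\ 15,\ 8,\ \tfrac92,\ \tfrac{10}3,\ \tfrac87\}.$$
There are two *slow* clocks of rate $42$ and $3J-1$ *fast* clocks. For each edge $j$, three fast clocks have rate $42R_j$, except that edge $J$ has only two. In the rest of this section we measure time in frames and divide readings by $42P$. The rates then become $1$ and $R_j$.

These rates test (3). A fast clock that has run for $d_{k+1}$ frames is level with a slow clock that has run for $d_k+d_{k+1}$ frames exactly when $d_{k+1}=\alpha_jd_k$. The offsets below let a slow clock pass between two designated fast clocks only when this relation holds and an earlier test was also passed.

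Let $\gamma=10^{-5}$. Choose real numbers $\theta_w$, one per vertex and linearly independent over $\mathbb Q$, with $\theta_w\in(\gamma,2\gamma)$ for even $l(w)$ and $\theta_w\in(3\gamma,4\gamma)$ for odd $l(w)$. Let $a\in(0,\gamma)$ be small. We first assign an *ideal offset* to each position of each pattern. Every pattern has an *own edge* $j$, and its *centre* is position $3j-1$.

*Ordinary patterns.* There is one for each path $(v,w,w')$, allowed in the frames $\tau\equiv r(w)\pmod 6$. Its own edge is $j=(v,w)$ and its *next edge* is $j'=(w,w')$. One of these is up and the other is down. The pattern has $3J$ positions, and positions $3i-2,3i-1,3i$ *belong* to edge $i$. With $\alpha=\alpha_{j'}$, put
$$s^+=\frac{\alpha\theta_v+\theta_{w'}}{\alpha+1},\qquad s^-=s^+-\frac a{\alpha+1}.$$

- A position belonging to an edge of the same kind as $j$ has ideal offset $\theta_w-a$, $\theta_w$ or $\theta_w+a$, according as it is before, at or after the centre.
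- A position belonging to an edge of the same kind as $j'$ has ideal offset $s^-$ if it is before $3j'-1$, and $s^+$ if it is after. Position $3j'-1$ has $s^+$ if $j'<j$, and $s^-$ if $j'>j$.

*Final patterns.* There is one for each up edge $j=(v,w)$ with $q(w)$ a halting state. It has own edge $j$ and is allowed in every frame. Put $\psi=8\theta_w-7\theta_v$. The first $3j-2$ positions have ideal offset $\psi-8a$, the centre has $\psi+8a$, and $3J+1$ further positions have $\psi+24a$.

For small $a$, all ideal offsets lie in $(0,30\gamma)$ and are nondecreasing along each pattern. By linear independence, no $s^+$ or $\psi$ equals any $\theta_w$. We can therefore fix $a$ so that the following also holds.

**(U)** The only positions with ideal offset $\theta_w$ are the centres of ordinary patterns with middle vertex $w$.

The offsets were chosen so that
$$\alpha\theta_v+u-(\alpha+1)s=0\tag{4}$$
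for each of the following pairs $(s,u)$.

| | Left pair | Right pair |
|---|---|---|
| Ordinary, $\alpha=\alpha(w,w')$ | $(s^-,\ \theta_{w'}-a)$ | $(s^+,\ \theta_{w'})$ |
| Final, $\alpha=7$ | $(\theta_w-a,\ \psi-8a)$ | $(\theta_w+a,\ \psi+8a)$ |

Choose $\varepsilon>0$ so that any two distinct numbers among $0$, $30\gamma$, the ideal offsets and the $\theta_w$ differ by more than $100\varepsilon$. In particular $a>100\varepsilon$. Lower the offsets of types $s^-$ and $\psi+8a$ by $\varepsilon/2$. Raise those of types $s^+$ and $\psi-8a$ by $\varepsilon/2$.

In Lemma 1, a slot in row $k$ has offset in $[\frac k{2\kappa},\frac{k+1}{2\kappa})$. Take $\kappa$ large, and assign strictly increasing rows to the positions of each pattern so that every actual offset is within $\varepsilon/100$ of its adjusted value. In a final pattern for $\mathrm{halt}_h$, take the last row congruent to $h+1$ modulo $2$. By (2), its last slot is then congruent to $h$. Lemma 1 supplies the timers. Since $P$ is large, we can choose an integer $z$ with
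$$17a<\frac z{42P}<18a .$$

Each actual offset is within $\varepsilon$ of its ideal value. The adjustment changes the left side of (4) by at least $\varepsilon/2$, while errors of $\varepsilon/100$ in its three arguments change it by at most $16\varepsilon/100$. This gives the following strict version of (4).

**(S)** Suppose that $|e-\theta_v|\le\varepsilon/100$ and that $s,u$ are actual offsets of the types in the table. Then $\alpha e+u-(\alpha+1)s$ is positive for a left pair and negative for a right pair.

A burst is *centred* if its centre goes to the slow clock that was older when the burst began. A centred ordinary burst with pattern $(v,w,w')$ is *centred at $w$*.

The initial ages describe two fictitious bursts. Burst $0$ lies in frame $\tau_0$ and has pattern $(w_{-1},w_0,w_1)$. One slow clock was last sensed at its centre, and the fast clocks at its other positions in order of nonincreasing rate. The other slow clock was last sensed in frame $\tau_{-1}$, at a fixed offset within $\varepsilon/100$ of $\theta_{w_{-1}}$. We call this visit burst $-1$, and regard the two bursts as centred at $w_{-1}$ and $w_0$. Only the age of this last clock depends on $n$.

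### E. Analysis of a Run

Number the bursts of a run $1,2,\dots$ We now write $\tau_k$ for the frame of burst $k$, and $d_k=\tau_k-\tau_{k-1}\ge1$.

**Lemma 2:** The first $3J$ positions of each burst go to all the fast clocks, in order of decreasing rate and then decreasing age, with the older slow clock inserted somewhere. In a final burst, position $3J+1$ goes to the other slow clock. The largest reading is below $17a$ in the last slot of a centred final burst, and above $18a$ in every other free slot.

*Proof:* By induction, when burst $k+1$ begins, the fast clocks and the younger slow clock were last sensed in burst $k$. Until they are sensed again, their ages are within $30\gamma$ of $d_{k+1}$. Distinct rates differ by a factor of at least $8/7$. Their readings are therefore strictly ordered by rate and then by age.

A clock not yet sensed in the burst has reading above $1/2$. A clock already sensed has reading at most $22\cdot30\gamma<1/2$. This proves the claims for the first $3J+1$ positions.

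In a final burst with own edge $j$, another $3j-1$ positions remain. During them, the clocks sensed before the centre have age within $2\varepsilon$ of $32a$, and the clock sensed at the centre has age within $2\varepsilon$ of $16a$, until they are sensed again. All other readings are at most $44\varepsilon$. So these $3j-1$ clocks hold the largest reading one after another.

If the burst is centred, the slow clock at the centre has reading below $17a$ and the other $3j-2$ have readings above $18a$, so that slow clock comes last. Otherwise the centre went to a fast clock, and all $3j-1$ readings are at least $\frac87(16a-2\varepsilon)>18a$. ∎

In each burst, name the fast clocks $F_1,\dots,F_{3J-1}$ in the order of Lemma 2. An ordinary burst preserves this order for the following burst. It gives $F_p$ position $p$ if $F_p$ precedes the slow clock, and position $p+1$ otherwise. Thus $F_{3j-2}$ and $F_{3j-1}$ take positions belonging to edge $j$.

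Let burst $k+1$ have own edge $j$, and put $\alpha=\alpha_j$. Its older slow clock was last sensed at some offset $e$ in frame $\tau_k-D$. Here $D=d_k$ if burst $k$ is ordinary, and $D=0$ if it is final. Compare this clock, at offset $u$ of burst $k+1$, with a clock of rate $R_j$ last sensed at offset $s$ of burst $k$. The fast reading minus the slow reading, multiplied by $\alpha$, is
$$\Delta(s,u)=(d_{k+1}-\alpha D)+\alpha e+u-(\alpha+1)s .\tag{5}$$

**Lemma 3:** Let burst $k+1$ be centred, with own edge $j$ and $k\ge0$. Then burst $k$ is ordinary and $d_{k+1}=\alpha_jd_k$. Write $(v,w,w')$ for the pattern of burst $k$.

(i) If burst $k+1$ is ordinary and $j\ne(v,w)$, then $j=(w,w')$ and burst $k-1$ is centred at $v$.

(ii) If burst $k+1$ is final, then $j=(v,w)$, burst $k$ is centred at $w$, and burst $k-1$ is centred at $v$.

*Proof:* Let $u,u'$ be the offsets of positions $3j-2,3j-1$ in burst $k+1$. Let $s,s'$ be the offsets at which $F_{3j-2},F_{3j-1}$ were last sensed in burst $k$. The slow clock is sensed between these two clocks, so
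$$\Delta(s,u)\ge0\ge\Delta(s',u').\tag{6}$$
Hence $|d_{k+1}-\alpha D|\le8\cdot30\gamma<1/42$. This quantity is a multiple of $1/42$, so it is zero. In particular $D\neq0$, which proves the first assertions. Subtracting the two inequalities in (6) gives
$$(\alpha+1)(s'-s)\ge u'-u .\tag{7}$$

(i) Here $u'-u\ge a-2\varepsilon$. If $j$ were neither the own edge nor the next edge of burst $k$, its three positions there would share one ideal offset. Then $s'-s\le2\varepsilon$, contradicting (7). So $j=(w,w')$.

Now $s\ge s^--\varepsilon$ and $s'\le s^++\varepsilon$. By (4) and (6),
$$|e-\theta_v|\le(\alpha+2)\varepsilon/\alpha\le43\varepsilon .$$
The ideal offset corresponding to $e$ is therefore $\theta_v$. By (U), burst $k-1$ is centred at $v$. For $k=0$ this holds by the initial convention.

(ii) Here $\alpha=7$ and $u'-u\ge16a-2\varepsilon$, so (7) gives $s'-s>a+2\varepsilon$. Two positions belonging to one edge of an ordinary pattern are this far apart only if they are the two neighbours of the centre. Thus $j=(v,w)$, and the slow clock took the centre of burst $k$. By (4) and (6), $|e-\theta_v|\le9\varepsilon/7$, and we conclude as in (i). ∎

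**Lemma 4:** Let burst $k$ be centred with pattern $(v,w,w')$, and let burst $k-1$ be centred at $v$. Suppose burst $k+1$ is ordinary with own edge $j=(w,w')$, or final with own edge $j=(v,w)$. If $d_{k+1}=\alpha_jd_k$, then burst $k+1$ is centred and no tie arises in it.

*Proof:* Until it is sensed, the older slow clock has reading within $30\gamma$ of $d_k+d_{k+1}=R_jd_{k+1}$. Every clock of rate above $R_j$ therefore strictly precedes it.

Consider $F_p$ with rate $R_j$ and $p\le3j-2$. Its offset in burst $k$ and the offset of position $p$ in burst $k+1$ form a left pair. In the ordinary case, this uses the convention that position $3j-1$ of burst $k$ has type $s^-$ when the centre of burst $k$ precedes it. By (5) and (S), $F_p$ strictly precedes the slow clock.

Likewise, the offset of $F_{3j-1}$ in burst $k$ and the offset of the centre of burst $k+1$ form a right pair. So the slow clock strictly precedes $F_{3j-1}$ and takes the centre.

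The other comparisons in the first $3J+1$ positions are strict by the proof of Lemma 2. In the remainder of a final burst, the first $3j-2$ clocks have ages within $2\varepsilon$ of $32a$. They are again strictly ordered by rate and age, and all precede the slow clock. ∎

*Proof of Proposition 1:* By Lemma 2, the largest reading in a free slot is never the threshold. The exceptional slots are exactly the last slots of centred final bursts.

Suppose burst $k+1$ is such a burst. By Lemma 3(ii), bursts $k-1$ and $k$ are centred at the two ends of its own edge.

Suppose next that bursts $i$ and $i+1$, with $i\ge0$, are centred at distinct vertices $w$ and $w'$. Their own edges then differ. By Lemma 3(i), burst $i$ has a pattern $(v,w,w')$, burst $i-1$ is centred at $v\ne w$, and $d_{i+1}=\alpha(w,w')d_i$.

By backward induction, bursts $-1,0,\dots,k$ are centred at vertices that, together with their frames, form a computation. The congruences in (3) hold because only allowed patterns occur. This computation reaches a halting state $\mathrm{halt}_h$. Hence $n\in A_h$, and the exceptional slot has parity $h$.

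All of bursts $0,\dots,k$ are ordinary. So only the first final burst of a run can contain an exceptional slot. Lemma 4 shows that no tie precedes that slot.

Conversely, let $n\in A_h$. Follow the computation to an up edge $(w_{k-1},w_k)$ with $q(w_k)=\mathrm{halt}_h$. By Lemma 1, some run has pattern $(w_{i-1},w_i,w_{i+1})$ in frame $\tau_i$ for $1\le i\le k$, the final pattern of that edge in frame $\tau_k+7d_k$, and no other burst. By Lemma 4, the final burst is centred. ∎

## V. REALIZATION BY TWO-STATE CHANNELS

### A. Bounds on the Value of Information

Let $\mathcal T\Omega$ denote the passive update of every coordinate. The optimal actions are the maximizers of
$$I_i(\Omega)=Q(\Omega,i)-\beta V(\mathcal T\Omega).$$
We call both $I_i(\Omega)$ and $W_i(\omega_i)$ *scores* of channel $i$.

**Lemma 5:** If all bandwidths are at most $3$, each score of channel $i$ lies between $B_i\omega_i$ and
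$$B_i\omega_i+\frac{6}{1-\beta}(1-\omega_i)|\lambda_i| .$$

*Proof:* Under a fixed rule mapping observation histories to actions, the expected reward is affine in $\omega_i$ and lies in $[0,3/(1-\beta)]$. Hence $V$ is convex and $3/(1-\beta)$-Lipschitz in $\omega_i$.

After sensing channel $i$, its next belief has mean $\mathcal T_i(\omega_i)$ and mean absolute deviation $2\omega_i(1-\omega_i)|\lambda_i|$. Since
$$I_i(\Omega)=B_i\omega_i+\beta\big(\mathbb EV(\Omega')-V(\mathcal T\Omega)\big),$$
the bounds follow for $I_i$.

The index satisfies the same identity, with $V$ replaced by the single-channel value function at subsidy $m=W_i(\omega_i)$. This subsidy lies in $[0,B_i]$, because sensing is strictly better for $m<0$ and strictly worse for $m>B_i$. The same argument therefore applies. ∎

### B. The Channels

Take the priority system of Proposition 1, with timers $1,\dots,\nu$ and with readings in their original integer units. Let $H$ be twice the least common multiple of the dead times $L_i$. For a small rational $\eta>0$, put
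$$\zeta=\eta^H,\qquad\delta=\zeta/\eta,\qquad\ell=1-\zeta^z .$$

- Timer $i$ becomes a channel with bandwidth $1+(\nu+1-i)\delta$ and correlation $\lambda_i=\eta^{H/L_i}$. The ticker has $p_{10}=\zeta$ and $p_{00}=\lambda_i+\zeta$. Every other timer has $p_{10}=0$ and $p_{00}=\lambda_i$.
- A clock of rate $\rho$ becomes a channel with bandwidth $1$, $p_{10}=0$ and $p_{00}=\zeta^\rho$. At reading $g$ it is bad with probability $\zeta^g$.
- We add two or three *guest* channels, specified later. Each satisfies $B\le3$, $|\lambda|\le\zeta^{z+1}$ and $|B\omega_o-\ell|\le\zeta^{z+1}$.

The initial beliefs of the devices are those implied by their initial ages. They are rational and computable from $n$. Along any finite initial part of a run, each observation has positive conditional probability. In both applications below, each guest satisfies $|\omega-\omega_o|\le|\lambda|$ in all slots $t\ge1$.

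A policy *conforms* if, from slot $1$ on, it follows rules 1 and 2 and senses a guest in an exceptional slot.

**Lemma 6:** For all sufficiently small $\eta$, independently of $n$, every optimal policy conforms. Whittle's index policy also conforms, and among clocks of equal finite reading it strictly prefers the slowest.

*Proof:* A ready timer is bad with probability at most $3\zeta=3\eta\delta$. A timer that is not ready is bad with probability at least $\lambda_i^{L_i-1}\ge\delta/\eta$. Lemma 5 gives the following for either score, with constants depending only on $\beta$.

| Channel | Score |
|---|---|
| Ready timer $i$ | $1+(\nu+1-i)\delta+O(\eta\delta)$ |
| Clock with reading $g$ | $1-\zeta^g(1+O(\eta))$ |
| Guest | $1-\zeta^z(1+O(\eta))$ |
| Timer that is not ready | at most $1+\nu\delta-\delta/(2\eta)$ |

For small $\eta$, ready timers rank first, in list order, and the other timers rank last. Clocks with different readings are ranked by reading. A clock beats every guest if its reading exceeds $z$, and loses to every guest if its reading is below $z$. Conformity follows by induction on the slot, using Proposition 1(a).

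It remains to compare the indices of tied clocks. Let a clock with correlation $\lambda$ be bad with probability $x$, and write its index as $1-b$. Lemma 5 gives $b\le x$. At subsidy $1-b$, let $U(\cdot)$ be the minimal discounted shortfall from reward $1$ per slot, as a function of the probability of being bad. Then $U$ is concave, $U(0)=0$, and $0\le U\le b/(1-\beta)$.

At probability $x'$, sensing costs $\Gamma x'$, where $\Gamma=1+\beta U(\lambda)$. Passivity costs $b+\beta U(\lambda x')$. The second cost is concave, is at least the first at $x'=0$, and equals it at $x'=x$. Sensing is thus optimal on $[0,x]$, and $U(\lambda x)=\Gamma\lambda x$. Therefore
$$b=x(1-\beta\lambda)\Gamma,\qquad 1\le\Gamma\le1+\frac x{1-\beta}.$$

A faster clock with the same reading has correlation $\lambda'$ with $x\le\lambda'\le\zeta\lambda$. For small $\eta$,
$$(1-\beta\lambda)\Big(1+\frac{\zeta\lambda}{1-\beta}\Big)<1-\beta\zeta\lambda\le1-\beta\lambda' .$$
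So the slower clock has the smaller $b$ and the larger index. ∎

Clocks of equal rate never have equal finite readings, because they were last sensed in different slots. We next show that the index breaks the remaining ties correctly.

**Lemma 7:** Fix slots $t_1<t_2<\cdots$ in each of which one clock is sensed and seen bad. Let $g_k$ be the reading of the clock sensed at $t_k$. Choosing the largest reading, and the slowest clock in a tie, maximizes $(g_1,g_2,\dots)$ lexicographically. If $\zeta\le1/2$, this rule minimizes
$$\sum_k\beta^{t_k}\zeta^{g_1+\dots+g_k}.\tag{8}$$

*Proof:* Compare this schedule with any other. At a given stage, let $f_i(t)$ and $f'_i(t)$ be the readings that clock $i$ would have at a later time $t$ in the two schedules if it were left alone. Call $i$ *shared* if $f_i=f_i'$. While the two sequences of sensed readings agree, we maintain the following invariant: every unshared $i$ has an unshared *witness* $j$ with $f_j>f'_i$ at all later times. Initially all clocks are shared.

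Suppose our schedule next senses $i$ and the other senses $i'$. By the invariant, the other schedule's reading is at most ours. If it is smaller, we are done. Equality requires that $i'$ be shared and have the largest reading. If $i'=i$, the invariant persists.

Otherwise $i'$ is strictly faster than $i$, so $f_{i'}$ exceeds the old $f_i$ at all later times. Both clocks are now unshared. Clock $i'$ is a witness for itself, for every clock previously witnessed by $i$, and for $i$ if $i$ was shared. All other witnesses remain valid. This proves the first claim.

If the sequences first differ at index $k$, our part of (8) from $k$ onward is at most $\beta^{t_k}\zeta^{g_1+\dots+g_k}/(1-\zeta)$. Since $\zeta\le1/2$ and readings are integers, this is at most the $k$th term of the other schedule. ∎

### C. Proofs of the Main Results

Fix a sufficiently small $\eta$, and write $\lambda_*=\zeta^{z+1}$.

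*Proof of Theorem 1:* Let $A_0$ be the halting set and $A_1=\emptyset$. Start the process in slot $1$. There are two guests, both with stationary probability and initial belief $1/2$. Guest 1 has correlation $\lambda_*$ and bandwidth $2\ell$. Guest 2 has correlation $0$ and bandwidth $2\ell(1+\xi)$, where $\xi$ is rational and $0<\xi\le\beta\lambda_*/2$. Let $\Omega_n$ be the belief vector in slot $1$. Only one of its coordinates depends on $n$.

Suppose $n\notin A_0$. A conforming policy then never senses a guest. Condition on the entire state trajectories of the timers. This fixes the rewards from timers and the free slots $t_1<t_2<\cdots$, identically for all conforming policies. The clocks are independent of this conditioning.

A deterministic conforming policy follows some schedule of clocks until it sees one good. It earns $1$ in that slot and in every later free slot. Its expected discounted shortfall in the free slots is therefore proportional to (8). By Lemmas 6 and 7, Whittle's index policy minimizes this shortfall. Some deterministic conforming policy is optimal, so Whittle's index policy is optimal.

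Suppose $n\in A_0$. By Proposition 1(c), Whittle's index policy reaches an exceptional slot with positive probability. Both guests then have belief $1/2$. By (1) and Lemma 5, their indices satisfy
$$W_1=\frac{\ell}{1-\beta\lambda_*/2}>\ell(1+\xi)=W_2 .$$
The policy senses guest 1 for expected reward $\ell$, and never senses a guest again. Sensing guest 2 in that slot, with all other decisions unchanged, earns $\ell(1+\xi)$ instead. So the index policy is not optimal. ∎

*Proof of Theorem 2:* Choose disjoint recursively enumerable sets $A_0,A_1$ such that no decidable set contains $A_0$ and is disjoint from $A_1$. Such pairs exist [16]. Start the process in slot $0$, with three guests.

| Guest | Bandwidth | $\omega_o$ | Correlation | Belief in slot $0$ |
|---|---|---|---|---|
| 1 | $9\ell/4$ | $4/9$ | $\lambda_*$ | $2/3$ |
| 2 | $3\ell$ | $1/3$ | $-\lambda_*$ | $1/2$ |
| 3 | $2\ell$ | $1/2$ | $0$ | $1/2$ |

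Let $\Omega_n$ now be the belief vector in slot $0$. Guests 1 and 2 both offer expected reward $3\ell/2$ there. By Lemma 5, every other score is at most $1+O(\eta)$. So an optimal first action senses one of these two guests, and the optimal continuation conforms.

Let $\pi_T$ be the probability that slot $T$ is exceptional. No tie precedes an exceptional slot, so $\pi_T$ is the same for all conforming policies and does not depend on the guests. The best expected reward from the devices does not depend on the guests either. At most one guest is sensed after slot $0$, so it is optimal to choose the one with the largest expected reward in that slot.

If a guest's conditional expected reward in slot $0$ is $b$, its expected reward in slot $T$ is $\ell+\lambda^T(b-\ell)$. Measure the excess over $\ell$ in units of $\ell\lambda_*^T$. Guest 3 always has excess $0$.

- If guest 1 is sensed first, its excess is $5/4$ with probability $2/3$ and $-1$ otherwise, while guest 2 has excess $(-1)^T/2$. The expected largest excess is $1$ for even $T$ and $5/6$ for odd $T$.
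- If guest 2 is sensed first, its excess is $2(-1)^T$ or $-(-1)^T$ with equal probabilities, while guest 1 has excess $1/2$. The expected largest excess is $5/4$ for even $T$ and $3/4$ for odd $T$.

Consequently
$$Q(\Omega_n,\text{guest }1)-Q(\Omega_n,\text{guest }2)=\frac{\ell}{12}\sum_{T\text{ odd}}\pi_T(\beta\lambda_*)^T-\frac{\ell}{4}\sum_{T\text{ even}}\pi_T(\beta\lambda_*)^T .$$
By Proposition 1(c), guest 2 is the unique optimal action if $n\in A_0$, and guest 1 is the unique optimal action if $n\in A_1$. Given an algorithm for an optimal action, the set of $n$ for which it returns guest 2 at $\Omega_n$ would be decidable, contain $A_0$, and be disjoint from $A_1$. This is a contradiction. ∎

*Proof of Corollary 1:* In the preceding system, change the correlation of guest 2 to $0$. Let $A_0$ be the halting set and $A_1=\emptyset$. The two expected largest excesses become $5/6$ and $1/2$ for every $T$. Guest 2 is therefore optimal at $\Omega_n$ exactly when all $\pi_T$ vanish, that is, when $n\notin A_0$. ∎

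*Proof of Corollary 2:* Add $M-1$ channels that are always good and have bandwidth greater than $3M/(1-\beta)$. They have the largest indices. Omitting one of them in a slot loses more than the original channels can yield from that slot onward. Hence every optimal policy and Whittle's index policy always sense them, and the remaining choice is the original problem. ∎

## VI. CONCLUSION

When absorbing good states are allowed, the discounted sensing problem for independent two-state channels has no exact algorithmic solution, and the optimality of Whittle's index policy is undecidable. Both failures occur in fixed finite systems, for every discount factor in $(0,1)$.

The absorbing state is what allows channels of different speeds to approach exactly the same score, so that their ages can be compared at arbitrarily large scales. Whether the theorems hold when all transition probabilities are positive is not settled by these arguments. Nor do they address the comparison of $V(\Omega)$ with a given rational number, or the average reward criterion.
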